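# A Pólya theorem for the common pattern of dependency trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Walley's imprecise Dirichlet model, a sample orders the mutual informations between $k$ discrete variables only partially, so that several Chow–Liu trees are plausible. Zaffalon proposed to report the edges they share, the common pattern. This paper asks how much indecision can persist in the pattern along one infinite sample, when ties give the true distribution many optimal trees. The true distribution is assumed strictly positive, and edges are compared exactly, by the mutual information of the posterior means.

For any fixed prior strength, almost surely from some sample size on, at most four trees are plausible and the pattern lacks at most two of the $k-1$ edges of a tree. The sets of plausible trees that recur are exactly the faces of dimension at most two of the polytope of optimal trees. The number two comes from Pólya's recurrence theorem, and an integral test replaces it when the prior strength grows regularly as $o(\sqrt N)$ with the sample size $N$. When the optimal tree is not unique and the prior strength is $o(N)$, convergence to the intersection of the optimal trees has a sharp threshold, at a strength of order $\sqrt{N\ln\ln N}$.

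## 1 Introduction

The setting is a sequence of independent observations of $k$ discrete variables, with unknown joint distribution $\theta$. Chow and Liu [1] showed that the best tree approximations of $\theta$ are the maximum spanning trees for mutual information. Zaffalon [11] estimates the mutual informations with the imprecise Dirichlet model (IDM) [10], whose caution is set by a prior strength $s$. This gives a partial order on the edges and a set of plausible trees. The intersection of these trees is the *common pattern*, and each edge that it lacks is a suspension of judgement.

When $\theta$ has one optimal tree, the pattern converges to it. The case of several optimal trees is set aside in [11] by ordering nearly equal edges arbitrarily. Yet this is the case in which judgement ought to remain suspended. It arises as soon as one variable is independent of the others, or the variables are exchangeable. How much indecision does the pattern retain?

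Very little is retained, and the bound does not depend on $k$. For strictly positive $\theta$, and with the dominance criterion of [11] evaluated exactly, I prove that the following hold almost surely.

- For every fixed $s>0$, the pattern eventually lacks at most two edges, and at most four trees are plausible. The sets of plausible trees seen infinitely often are precisely the faces of dimension at most two of the polytope of optimal trees. Thus $k$ independent variables yield at least $k-3$ reported dependences at *every* large sample size.
- For fixed $s$, the incomplete cubic-time algorithm of [11] eventually loses at most one edge of the pattern.
- These facts remain true for $s=N^\alpha$ with $0<\alpha<1/2$. For $s=\sqrt N/(\ln N)^\beta$ with $\beta>0$, the bound of two missing edges becomes $2+\lfloor1/\beta\rfloor$.
- If the optimal tree is not unique and $s=o(N)$, convergence to the intersection of the optimal trees has a sharp threshold in $s$. For independent fair coins the threshold is $\sqrt{(N\ln\ln N)/2}$.

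The argument has a combinatorial part and a probabilistic part. Section 3 studies edge orders with few ties, without reference to sampling. Sections 4 and 5 determine how many near ties a growing sample can produce at once. Section 6 joins the two parts, and Section 7 finds the threshold.

The closest earlier work is by Zaffalon and Hutter [12], who extend [11] to nominal variables and to exact posterior expectations. They do not analyse the limit under ties. For the precise Chow–Liu tree, consistency is due to Chow and Wagner [2]. Tan, Anandkumar, Tong and Willsky [8] obtain error exponents, also when several trees are optimal. That analysis concerns the event of missing the optimal set, whereas the present one concerns what happens inside it. Tan, Anandkumar and Willsky [9] remove edges between independent variables by thresholding, which does not address ties between positive weights.

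The probabilistic models for my results are the theorems of Pólya [7] and of Dvoretzky and Erdős [3] on the returns of a random walk to a ball. Here the ball is replaced by a neighbourhood of a cone, which may be curved. The use of the law of the iterated logarithm to locate a consistency threshold goes back at least to Hannan and Quinn [5]. I know of no earlier description of the recurrent states of the common pattern.

## 2 Technical introduction

There are $k\ge3$ variables, each with a finite number of values, at least two. Let $\Omega$ be the set of joint states and $\Delta$ the closed simplex of distributions on $\Omega$. Throughout, $\theta_\omega>0$ for all $\omega\in\Omega$. Let $E$ be the edge set of the complete graph on the variables. For $p\in\Delta$, let $MI_e(p)$ be the mutual information between the endpoints of $e$.

Let $n_N\in\mathbb Z^\Omega$ be the counts of the first $N$ observations, and let $s_N>0$ be the prior strength used at that time. Following [11], put

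$$\mu_e(t)=MI_e\!\left(\frac{n_N+s_Nt}{N+s_N}\right),\qquad t\in\Delta .$$

The edge $e$ *dominates* $f$, written $e\succ_N f$, if $\mu_e(t)>\mu_f(t)$ for all $t\in\Delta$. In [11] the hyperparameters are two pairwise tables that agree on any common variable. Such tables always extend to a joint $t$, so the criterion is the same.

Every total order extending a partial order on $E$ determines a maximum spanning tree, by Kruskal's algorithm. These are the *plausible trees* of the partial order, and their intersection is its common pattern. For $\succ_N$ they are denoted by $S_N$ and $CP_N$. By Theorem 1 of [11], $e$ is in the common pattern iff it dominates an edge of every cycle through it. Equivalently, $e$ dominates all the other edges of some cut containing it.

Call $MI_e(\theta)$ the *true weight* of $e$. Two edges are *tied* if their true weights are equal, and an edge is *null* if its true weight is zero. Let $S^*$ be the set of maximum spanning trees for the true weights, let $CP^*$ be their intersection, and put

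$$m=k-1-|CP^*|.$$

Trees are identified with their indicator vectors in $\mathbb R^E$. A *face of $S^*$* is the vertex set of a non-empty face of the convex hull of $S^*$.

Call the sequence $(s_N)$ *moderate* if $s_N$ is non-decreasing and $s_N/\sqrt N$ is non-increasing with limit zero. It suffices that this hold for large $N$, since finitely many terms can be changed. The *index* of a moderate sequence is

$$r=\sup\Big\{j\in\mathbb N:\ \sum_N\frac1N\Big(\frac{s_N}{\sqrt N}\Big)^{j-2}=\infty\Big\}\in\{2,3,\dots,\infty\}.\tag{1}$$

The series diverges exactly for $j\le r$. Constant sequences have index 2, and so does $N^\alpha$ for $0<\alpha<1/2$. The index of $\sqrt N/(\ln N)^\beta$ is $2+\lfloor1/\beta\rfloor$.

Let $H=\{z\in\mathbb R^\Omega:\sum_\omega z_\omega=0\}$, of dimension $d=|\Omega|-1$. The centred counts

$$D_N=n_N-N\theta$$

form a random walk in $H$. Put $\ell_N=\sqrt{2N\ln\ln N}$. The law of the iterated logarithm [4] states that, almost surely, $D_N/\ell_N$ is bounded and its set of limit points is

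$$K=\Big\{z\in H:\ \sum_\omega z_\omega^2/\theta_\omega\le1\Big\}.\tag{2}$$

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on the sample or on its size.

## 3 Orders with few ties

A *ranking* is an ordered partition of $E$ into classes. It is regarded as the partial order in which each edge dominates exactly the edges of lower classes. Its *number of ties* is $|E|$ minus the number of classes. A ranking is *compatible* if an edge of larger true weight always lies in a higher class.

Write $S(R)$ for the set of plausible trees of a ranking $R$. It is the set of maximum spanning trees for any weights that induce $R$.

**Proposition 1**

(i) *If $R$ is compatible and has $j$ ties, then $S(R)$ is a face of $S^*$ of dimension at most $j$. It has at most $2^j$ trees, and they share at least $k-1-j$ edges.*

(ii) *Every face of $S^*$ of dimension $j$ equals $S(R)$ for a compatible $R$ with at most $j$ ties.*

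(iii) *For $0\le j\le m$, some face of $S^*$ of dimension at most $j$ has at most $k-1-j$ common edges.*

**Proof.**

(i) The set $S(R)$ is a face of the spanning tree polytope, and compatibility gives $S(R)\subseteq S^*$. Let the classes have sizes $c_i$, so that $j=\sum_i(c_i-1)$. Kruskal's algorithm takes the same number $k_i$ of edges from class $i$, however the ties are broken. These linear equations bound the dimension by $j$. The number of trees is at most $\prod_i\binom{c_i}{k_i}\le\prod_i2^{c_i-1}=2^j$.

If $k_i=c_i$, all the edges of class $i$ are common. Otherwise a tree has at most $c_i-1$ edges in that class. Hence a tree has at most $j$ edges that are not common.

(ii) The weight vectors whose maximum trees form a given face $F$ of dimension $j$ make up the relative interior of the normal cone of $F$. This cone has dimension $|E|-j$. It contains the true weight vector, because $F\subseteq S^*$.

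The points of the relative interior that lie in a small open ball around the true weights form a non-empty relatively open set, and they induce compatible rankings. The vectors with more than $j$ ties lie in finitely many subspaces of dimension less than $|E|-j$, so they cannot cover that set.

(iii) For $j=0$ take one tree. Suppose that $F$ serves for some $j<m$, but not for $j+1$. Then $F$ has a common edge $e\notin CP^*$.

The faces between $F$ and $S^*$ form the face lattice of a polytope ([13], Theorem 2.7). Therefore the smallest face containing all the faces $F'\supset F$ of dimension $\dim F+1$ is $S^*$ itself. So some such $F'$ is not contained in the proper face $\{T\in S^*:e\in T\}$. It has fewer common edges than $F$, and serves for $j+1$. ∎

Algorithm 2 of [11] grows a forest by adding an edge whenever it dominates all the other edges leaving a component. Subtrees that meet are understood to merge. Two properties of the output are needed here. It is contained in the common pattern ([11], Proposition 3), and none of its components has a boundary edge that dominates all its other boundary edges.

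**Proposition 2** *Let a partial order contain a compatible ranking $R$ with at most two ties. Then its plausible trees form a face of $S^*$ of dimension at most two, and Algorithm 2 of [11] misses at most one edge of its common pattern.*

**Proof.**

If every class of $R$ has at most two edges, the partial order is itself a compatible ranking with at most two ties, and Proposition 1 applies. Otherwise one class has three edges and the others have one. Then $S(R)$ has at most three trees, so it is a simplex, and each of its non-empty subsets is a face.

Let the output of the algorithm have $p$ components, hence $k-p$ edges. If $p\le2$ there is nothing to prove. Otherwise, for each component, the highest class that meets its boundary does so in at least two edges. At most four edges lie in classes of size greater than one, and each belongs to at most two boundaries. So $p\le4$.

Let $p=3$, and suppose that the common pattern is a spanning tree $T$. Some component has only one boundary edge $e$ in $T$. In every extension of the order, the greatest boundary edge belongs to the maximum tree, so it is $e$. Hence $e$ dominates the rest of the boundary, a contradiction. The pattern thus has at most $k-2$ edges.

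Let $p=4$. The count above is then tight. There are two classes of size two, and each consists of two edges that join the same two components and are highest in their boundaries. The two edges are incomparable, so each belongs to some plausible tree. Every plausible tree contains exactly one of them, since both together would close a cycle with the output. Hence every plausible tree has two edges outside the pattern, and the pattern has at most $k-3$ edges. ∎

## 4 Comparing edges in large samples

Mutual information varies linearly near a dependent pair and quadratically near an independent one. Taking square roots puts the two cases on the same scale.

**Lemma 3** *There are non-zero Euclidean spaces $W_e$ and linear maps $A_e:H\to W_e$ such that $z\mapsto(A_ez)_{e\in E}$ is onto $\prod_eW_e$, and*

$$\sqrt{MI_e(\theta+z)}=\sqrt{MI_e(\theta)}+\varphi_e(z)+O(|z|^2)\qquad(z\to0).\tag{3}$$

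*Here $\varphi_e(z)=|A_ez|$ if $e$ is null. Otherwise $W_e=\mathbb R$ and $\varphi_e(z)=A_ez$.*

**Proof.**

Let $e=(X,Y)$, and denote marginals by subscripts. If $e$ is not null, $\sqrt{MI_e}$ is smooth near $\theta$, and (3) holds with

$$A_ez=\frac1{2\sqrt{MI_e(\theta)}}\sum_{x,y}z_{xy}\ln\frac{\theta_{xy}}{\theta_{x\cdot}\theta_{\cdot y}} .$$

If $e$ is null, let $W_e$ be the space of tables $u=(u_{xy})$ with zero row and column sums, with $|u|^2=\frac12\sum u_{xy}^2/(\theta_{x\cdot}\theta_{\cdot y})$. Put

$$(A_ez)_{xy}=z_{xy}-\theta_{x\cdot}z_{\cdot y}-z_{x\cdot}\theta_{\cdot y}.$$

For $p=\theta+z$, the table $\delta_{xy}=p_{xy}-p_{x\cdot}p_{\cdot y}$ equals $A_ez+O(|z|^2)$. Since $(1+a)\ln(1+a)-a=\frac12a^2(1+O(a))$, we have $MI_e(p)=(1+O(|z|))|\delta|^2$. This gives (3).

For surjectivity, take any edge $e$ and a table $u$ on $e$ with zero row and column sums. Spread $u$ uniformly over the states of the other variables. The resulting $z\in H$ has marginal $u$ on $e$ and marginal zero on every other edge, so $A_fz=0$ for $f\ne e$. If $e$ is null, then $A_ez=u$. If not, then $A_ez\ne0$ for some $u$. Indeed, otherwise $\ln\theta_{xy}$ would be a function of $x$ plus a function of $y$, and $e$ would be null. ∎

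The *scores* $\varphi_e$ are Lipschitz and positively homogeneous. For distinct tied edges define

$$G_{ef}(z,s)=\min_{t\in\Delta}\,(\varphi_e-\varphi_f)\big(z+s(t-\theta)\big),$$

$$\Gamma_{ef}(N)=(N+s_N)\min_{t\in\Delta}\Big(\sqrt{\mu_e(t)}-\sqrt{\mu_f(t)}\Big).$$

Then $e\succ_Nf$ iff $\Gamma_{ef}(N)>0$. The function $G_{ef}$ is continuous and positively homogeneous in $(z,s)$, and $G_{ef}(z,0)=\varphi_e(z)-\varphi_f(z)$.

**Lemma 4** *There is $\gamma>0$ such that, for all $z\in H$ and $s,\lambda\ge0$,*

$$G_{ef}(z,s)\ge\varphi_e(z)-\varphi_f(z)-Cs,\tag{4}$$

$$G_{ef}(z,s+\lambda)\le G_{ef}(z,s)-\gamma\lambda.\tag{5}$$

*If $s_N=o(N)$, then almost surely, for all large $N$, the relation $\succ_N$ orders edges of different true weights correctly, and tied edges satisfy*

$$\big|\Gamma_{ef}(N)-G_{ef}(D_N,s_N)\big|\le C\,\frac{|D_N|^2+s_N^2}{N}.\tag{6}$$

**Proof.**

Inequality (4) is the Lipschitz property. For (5), let $t_1$ attain $G_{ef}(z,s)$, and put $y=z+s(t_1-\theta)$. Choose a unit vector $u\in W_f$ as follows. If $f$ is not null, take $u=1$. If $f$ is null, take $u$ in the direction of $A_fy$, or arbitrarily if $A_fy=0$.

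Lemma 3 gives $h\in H$ with $A_eh=0$, $A_fh=u$ and $|h|\le C$. As $\theta$ is strictly positive, $t_2=\theta+\gamma h$ lies in $\Delta$ for a fixed small $\gamma$. Moving from $y$ to $y+\lambda\gamma h$ leaves $\varphi_e$ unchanged and raises $\varphi_f$ by $\gamma\lambda$. So $t=(st_1+\lambda t_2)/(s+\lambda)$ proves (5).

The posterior mean is $\theta+(D_N+s_N(t-\theta))/(N+s_N)$. Almost surely it tends to $\theta$ uniformly in $t$, which settles edges of different true weights. Substitution in (3) gives (6). ∎

## 5 Simultaneous near ties

By Lemma 4, two tied edges are incomparable roughly when their scores differ by $O(s_N)$. This section determines how many such coincidences can occur together. The sequence $(s_N)$ is assumed moderate, with index $r$.

A list of pairs $(e_1,f_1),\dots,(e_j,f_j)$ is *acyclic* if it forms a forest when the elements of $E$ are regarded as points. Fix such a list and define

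$$\Phi(z)=\big(\varphi_{e_i}(z)-\varphi_{f_i}(z)\big)_{i\le j}\in\mathbb R^j .$$

Stirling's formula and Pinsker's inequality give the standard multinomial estimates

$$P(D_N=z)\le CN^{-d/2}e^{-c|z|^2/N},\tag{7}$$

$$P(D_N=z)\ge c_LN^{-d/2}\quad\text{if } z\in H,\ \ z+N\theta\in\mathbb Z^\Omega,\ \ |z|\le L\sqrt N.\tag{8}$$

The second holds for each fixed $L$ and all large $N$.

**Lemma 5** *For all $y\in H$, $a\ge0$ and $N\ge1$,*

$$P\big(|\Phi(y+D_N)|\le a\big)\le C\Big(\frac{a+1}{\sqrt N}\Big)^j.$$

**Proof.**

Add to $D_N$ an independent uniform point of a fundamental cell of the lattice $H\cap\mathbb Z^\Omega$. This changes $\Phi$ by a bounded amount. Complete orthonormal coordinates of the vectors $A_ez$ to a linear coordinate system on $H$. By (7), the smoothed vector has density at most $C$ times that of a Gaussian vector $Z$ whose coordinates in this system are independent, with variance $CN$. It therefore suffices to treat $Z$.

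The scores $\varphi_e(y+Z)$ are independent. Each falls in any interval of length $b$ with probability at most $Cb/\sqrt N$. This is clear for a linear score. For the norm of a vector with $\nu$ coordinates, split the event according to the coordinate of largest modulus, and condition on the others. On the two remaining half-lines the norm has slope at least $\nu^{-1/2}$ in modulus. So that coordinate is confined to a set of length at most $2\sqrt\nu\,b$.

Now integrate out the leaves of the forest one at a time. Each of the $j$ pairs contributes a factor $C(a+1)/\sqrt N$. ∎

### 5.1 More than $r$ ties

**Proposition 6** *If $j>r$, then for every $L>0$, almost surely $|\Phi(D_N)|>L(s_N+\ln N)$ for all large $N$.*

**Proof.**

Note that $j\ge3$. Let $M$ be a power of two and $b=\lceil L(s_{2M}+\ln2M)\rceil$. For large $M$ we have $b^2\le M$. Let $\pi_M$ be the probability that $|\Phi(D_N)|\le b$ for some $N\in[M,2M)$, and let $\tau$ be the first such $N$.

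Given the past up to $\tau$, Chebyshev's inequality shows that, for each $0\le i<b^2$, we have $|D_{\tau+i}-D_\tau|\le2b$ with probability at least $1/2$. The expected number of $N\in[M,3M)$ with $|\Phi(D_N)|\le Cb$ is therefore at least $\pi_Mb^2/2$. By Lemma 5 it is at most $CM(b/\sqrt M)^j$. Hence

$$\pi_M\le C\big(b/\sqrt M\big)^{j-2}.$$

These bounds are summable over the powers of two, by (1) and Cauchy's condensation test. The Borel–Cantelli lemma concludes the proof. ∎

### 5.2 At most $r$ ties

The converse is more delicate. The counts must come closer to the cone $\Phi=0$ than a distance that may be far below the lattice spacing. At the same time, the error in (6) must be small and the other scores must fall in a prescribed order. Homogeneity allows Dirichlet's approximation theorem to supply enough suitable lattice points.

**Proposition 7** *Let $j\le r$. Let $v\in H$ satisfy $\Phi(v)=0$ and $\varphi_e(v)>0$ for all $e$, and let $U$ be an open ball of $H$ centred at $v$. For every $\eta>0$ there is $\varepsilon>0$ such that, almost surely, for infinitely many $N$,*

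$$|\Phi(D_N)|\le\eta s_N\quad\text{and}\quad D_N\in\lambda U\ \text{ for some }\lambda\in[\varepsilon\sqrt N,\eta\sqrt N].\tag{9}$$

**Proof.**

Put $a_N=s_N$ if $j\ge3$ and $a_N=s_1$ if $j\le2$, and let $g_N=a_N/\sqrt N$. Let $B_N$ be the event (9) with $a_N$ in place of $s_N$. It suffices to show that $B_N$ occurs infinitely often.

*Counting lattice points.* To each $n\in\mathbb Z^\Omega$ associate $N=\sum_\omega n_\omega$ and $D=n-N\theta$. Choose $\rho>0$ so small that, whenever $n$ is within $\rho$ of $\xi\theta+z$ with $\xi\in\mathbb R$ and $z\in H$,

$$|N-\xi|\le1,\qquad|D-z|\le1,\qquad|\Phi(D)-\Phi(z)|\le\eta s_1/2 .$$

By Dirichlet's theorem there is an integer $Q$ such that every $x\in\mathbb R^\Omega$ has a multiple $qx$, with $q\in\{1,\dots,Q\}$, within $\rho$ of $\mathbb Z^\Omega$. Set $\varepsilon=\eta/(2Q^{3/2})$.

Let $U'$ be the ball centred at $v$ with half the radius of $U$. Near $v$ the map $\Phi$ is smooth. Its derivative is onto, by Lemma 3 and acyclicity. So the set $\{z\in U':|\Phi(z)|\le\alpha\}$ has volume at least $c\alpha^j$ for $0<\alpha\le1$.

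For a large integer $M$, put $\lambda_0=\eta\sqrt M/Q$ and

$$X=\big\{\xi\theta+z:\ 2M\le\xi\le3M,\ \ z\in\lambda_0U',\ \ |\Phi(z)|\le\eta a_M/(2Q)\big\}.$$

By homogeneity, $X$ has volume at least $cM^{1+d/2}g_M^j$. Take $x\in X$, and let $q$ and $n$ be given by Dirichlet's theorem. For large $M$ the associated $N$ and $D$ satisfy

$$M\le N<4QM,\qquad|\Phi(D)|\le\eta a_M/2+\eta s_1/2\le\eta a_N,$$

$$D\in q\lambda_0U,\qquad\varepsilon\sqrt N\le q\lambda_0\le\eta\sqrt N .$$

Thus $B_N$ occurs if $n_N=n$.

The points $x$ that lead to a given $n$ lie in $Q$ balls of radius $\rho$. So there are at least $cM^{1+d/2}g_M^j$ such vectors $n$, and (8) yields

$$\sum_{M\le N<4QM}P(B_N)\ge cMg_M^j.\tag{10}$$

*Second moment.* The rest is a weighted form of the usual second-moment argument [6]. For $N\ge2$ define

$$h_N=\begin{cases}N^{1-j/2}&j\le1,\\ \ln N&j=2,\\ s_N^2&j\ge3,\end{cases}\qquad\qquad u_N=\frac{g_N^j}{h_N} .$$

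Then $h_N$ is non-decreasing, $h_{2N}\le2h_N$, and $u_N$ is non-increasing. In the three cases $u_N$ is proportional to $1/N$, to $1/(N\ln N)$ and to $g_N^{j-2}/N$. Hence $\sum u_N=\infty$, because $j\le r$.

Take a large $M_0$, and then $M_1=M_0(4Q)^l$ with $l$ so large that $\Sigma=\sum_{M_0\le N<M_1}u_N\ge1$. Let

$$Y=\sum_{M_0\le N<M_1}\frac{\mathbf 1_{B_N}}{h_N} .$$

Applying (10) to consecutive blocks gives $\mathbb E Y\ge c\Sigma$.

By Lemma 5, given the first $N$ observations, $B_{N+i}$ has probability at most $\min\{1,C(a_{N+i}/\sqrt i)^j\}$, read as 1 for $i=0$. Since $a_{2N}\le\sqrt2\,a_N$, these bounds have sum at most $Ch_N$ over $0\le i\le N$. For $i>N$ they are at most $Cg_{N+i}^j$. Therefore

$$\mathbb E Y^2\le C(1+\Sigma)\,\mathbb E Y .$$

It follows that $P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c$, with $c$ independent of $M_0$. So $B_N$ occurs infinitely often with positive probability. This event is invariant under finite permutations of the observations, and the Hewitt–Savage law gives it probability one. ∎

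## 6 The common pattern in the long run

**Theorem 8** *Let $\theta$ be strictly positive and let $(s_N)$ be moderate, with index $r$. Almost surely:*

(a) *for all large $N$, the order $\succ_N$ contains a compatible ranking with at most $r$ ties;*

(b) *every compatible ranking with at most $r$ ties coincides with $\succ_N$ for infinitely many $N$.*

**Proof.**

(a) By (2), $|D_N|^2/N=O(\ln\ln N)$. By (4) and (6) there is then a constant $L$ such that, for large $N$ and tied $e,f$,

$$\varphi_e(D_N)-\varphi_f(D_N)>b_N:=L(s_N+\ln N)\quad\Longrightarrow\quad\Gamma_{ef}(N)>\ln N.\tag{11}$$

Link two tied edges if their scores at $D_N$ differ by at most $b_N$. Order the connected components first by true weight and then by score. This is a compatible ranking, and it is contained in $\succ_N$ by Lemma 4 and (11).

If the ranking has more than $r$ ties, some acyclic list of $r+1$ links has $|\Phi(D_N)|\le\sqrt{r+1}\,b_N$. There are finitely many lists, so Proposition 6 excludes this for large $N$.

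(b) Let the ranking have $j\le r$ ties. Pair consecutive edges within each class, in any fixed order, to obtain an acyclic list of $j$ pairs. By Lemma 3 there is $v\in H$ whose scores are positive and induce the ranking. Choose a ball $U$ around $v$ and $\kappa>0$ such that, on $U$, every score exceeds $\kappa$ and exceeds the scores of lower classes by more than $\kappa$.

Consider the large times $N$ at which (9) holds. If $e$ and $f$ are in the same class, they are tied, and their scores differ by at most $j\eta s_N$. By (5) and (6),

$$\Gamma_{ef}(N)\le j\eta s_N-\gamma s_N+C\eta^2+Cs_N^2/N,$$

where $C$ does not depend on $\eta$. Since $s_N\ge s_1$, a small enough $\eta$ gives

$$\Gamma_{ef}(N)\le-\gamma s_N/2\tag{12}$$

for large $N$. By symmetry, $e$ and $f$ are incomparable.

If $e$ and $f$ are tied and $e$ is in a higher class, (4) and (6) give

$$\Gamma_{ef}(N)\ge\kappa\varepsilon\sqrt N-Cs_N-C>\ln N .$$

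The remaining pairs are ordered correctly by Lemma 4. Thus $\succ_N$ is the given ranking. ∎

**Corollary 9** *Under the assumptions of Theorem 8, the following hold almost surely.*

(i) *For all large $N$, $S_N$ has at most $2^r$ trees and lies in a face of $S^*$ of dimension at most $r$. Every such face equals $S_N$ infinitely often.*

(ii) *The number of missing edges satisfies*
$$\limsup_{N\to\infty}\big(k-1-|CP_N|\big)=\min\{r,m\}.$$

(iii) *Every optimal tree equals $CP_N$ infinitely often. So $CP_N$ converges iff the optimal tree is unique.*

(iv) *If $r=2$, in particular if $s_N$ is constant, then for all large $N$ the set $S_N$ is itself a face of dimension at most two, and Algorithm 2 of [11] misses at most one edge of $CP_N$.*

**Proof.**

Part (i) follows from Theorem 8 and Proposition 1(i)–(ii). For large $N$, at most $r$ edges are missing by Proposition 1(i), and at most $m$ because $S_N\subseteq S^*$. Proposition 1(iii) gives the matching lower bound in (ii). Part (iii) is part (i) for faces of dimension zero. Part (iv) follows from Theorem 8(a) and Proposition 2. ∎

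The bounds for $r=2$ are attained together. For six independent variables every ranking is compatible. Consider the ranking that begins

$$12,\quad45,\quad\{13,23\},\quad\{46,56\}$$

and orders the other nine edges strictly. It occurs infinitely often and has four plausible trees. Its pattern consists of $12$, $45$ and the best edge between $\{1,2,3\}$ and $\{4,5,6\}$. The algorithm returns only $12$ and $45$.

Positivity cannot simply be dropped. If all the variables are copies of one, no edge ever dominates another, and the pattern is always empty.

### 6.1 Other ways of comparing edges

In practice, dominance is tested through bounds. The proof of Theorem 8 leaves room for this.

**Proposition 10** *Let $\theta$ be strictly positive, let $s_N=s$ be constant, and let $L>0$. Let $\succ'_N$ be partial orders that satisfy, almost surely for all large $N$,*

$$\min_t(\mu_e-\mu_f)>L/N^2\ \Longrightarrow\ e\succ'_Nf\ \Longrightarrow\ \min_t(\mu_e-\mu_f)>-L/N^2 .$$

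*Then Theorem 8 and Corollary 9 hold for $\succ'_N$. If no edge is null, the first $L/N^2$ may be replaced by $L/N$.*

**Proof.**

Edges of different true weights are still ordered correctly. Each dominance between tied edges used in Theorem 8 has $\Gamma_{ef}(N)>\ln N$. This gives $\min_t(\mu_e-\mu_f)\ge c(\ln N)^2/N^2$, and even $\min_t(\mu_e-\mu_f)\ge c(\ln N)/N$ if the edges are not null.

At the times used in part (b), all scores are at least $\kappa\varepsilon\sqrt N$, so $\sqrt{\mu_f(t)}\ge c/\sqrt N$ for all $f$ and $t$. Then (12) gives $\min_t(\mu_e-\mu_f)\le-cN^{-3/2}$. Every comparison used in the proof is therefore unchanged. ∎

Suppose that all variables have the same number $\nu$ of values. Expanding the digamma formula for expected entropy in [12] shows that the exact posterior expectation of mutual information is

$$\mu_e(t)+\frac{(\nu-1)^2}{2(N+s)}+O(N^{-2}).$$

The middle term cancels in comparisons, so Proposition 10 covers exact expectations. After transitive closure, it also covers conservative tests for them with error $O(N^{-2})$, which is the accuracy attained in [12].

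The relaxed bounds of [11] optimize entropy terms separately, and each term varies by $O(1/N)$ over $\Delta$. After transitive closure, they are covered when no edge is null. No claim is made for these relaxed bounds when null edges are present.

## 7 The caution needed for convergence

Assume now that $|S^*|>1$. Corollary 9 shows that no moderate sequence makes the pattern converge. This section finds how large $s_N$ must be.

Take an edge $e\notin CP^*$ and a cut containing $e$ in which $e$ has maximum true weight. Let $J$ be the set of the other edges of the cut that are tied with $e$, and call $(e,J)$ a *contest*. The set $J$ is not empty, since $e\notin CP^*$. Contests exist: take an edge outside $CP^*$ in an optimal tree, with the cut obtained by deleting it from that tree. Define

$$\Psi(\sigma)=\max_{(e,J)}\ \max_{z\in K}\ \min_{f\in J}\ G_{ef}(z,\sigma),\qquad\sigma\ge0 .$$

The function $\Psi$ is continuous. Lemma 3 gives $\Psi(0)>0$, and (5) gives $\Psi(\sigma+\lambda)\le\Psi(\sigma)-\gamma\lambda$. So $\Psi$ has a unique zero $\sigma^*\in(0,\infty)$.

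**Theorem 11** *Let $\theta$ be strictly positive with $|S^*|>1$, and let $s_N=o(N)$.*

(a) *If $\liminf s_N/\ell_N>\sigma^*$, then almost surely $CP_N=CP^*$ for all large $N$.*

(b) *If $\limsup s_N/\ell_N<\sigma^*$, then almost surely $CP_N$ strictly contains $CP^*$ infinitely often.*

*For independent fair binary variables, $\sigma^*=1/2$ for every $k\ge3$.*

**Proof.**

For large $N$, edges of different true weights are ordered correctly. Hence $CP^*\subseteq CP_N$. By the cut criterion of Section 2, the inclusion is strict iff some contest $(e,J)$ is *won*, meaning that $e\succ_Nf$ for all $f\in J$.

(a) Choose $\sigma$ strictly between $\sigma^*$ and $\liminf s_N/\ell_N$. Then $s_N-\sigma\ell_N\ge cs_N$ for large $N$, and the error in (6) is $o(s_N)$. Suppose that a contest is won infinitely often. At those times, for all $f\in J$,

$$0<\Gamma_{ef}(N)\le G_{ef}(D_N,\sigma\ell_N)-\gamma(s_N-\sigma\ell_N)+o(s_N).$$

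So $G_{ef}(D_N/\ell_N,\sigma)>0$ at all large such times. Passing to a limit point, which lies in $K$, gives $\Psi(\sigma)\ge0$. This contradicts $\sigma>\sigma^*$.

(b) Choose $\sigma$ strictly between $\limsup s_N/\ell_N$ and $\sigma^*$. Let $(e,J)$ and $z\in K$ attain $\Psi(\sigma)>0$. By (2), $D_N/\ell_N\to z$ along a subsequence. Along it, for all $f\in J$,

$$\Gamma_{ef}(N)\ge G_{ef}(D_N,\sigma\ell_N)-O(\ln\ln N)\ge\ell_N\big(\Psi(\sigma)-o(1)\big).$$

The contest is therefore won infinitely often.

Finally, let $\theta$ be uniform on $\{-1,1\}^k$. For $e=(X,Y)$ write $z_e=\sum_\omega z_\omega\omega_X\omega_Y$. The formulas in the proof of Lemma 3 give $\varphi_e(z)=|z_e|/\sqrt2$. By Parseval's identity, $(z_e)_{e\in E}$ ranges over the unit ball as $z$ ranges over $K$. For $e\ne f$, the pair $(t_e,t_f)$ ranges over $[-1,1]^2$ as $t$ ranges over $\Delta$. Hence

$$\sqrt2\,G_{ef}(z,\sigma)=\max\{|z_e|-\sigma,0\}-|z_f|-\sigma .$$

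It follows that $\sqrt2\,\Psi(\sigma)=\max\{1-\sigma,0\}-\sigma$, which vanishes at $\sigma=1/2$. ∎

The constant $\sigma^*$ need not be known in order to use the theorem. For example, $s_N=\sqrt{N\ln(N+1)}$ gives almost sure convergence to $CP^*$ for every strictly positive $\theta$. The case $|S^*|=1$ follows from Lemma 4.

## 8 Conclusions

For a strictly positive distribution and a fixed prior strength, the long-run indecision of the common pattern comes from chance coincidences in the sample. Two coincidences recur together and three do not. This is why the pattern eventually lacks at most two edges, however many edges the distribution itself leaves undetermined. A nearly complete pattern is thus no evidence that the optimal tree is nearly unique. When the optimal tree is not unique, recovering the edges that the distribution does determine requires the prior strength to reach the scale $\sqrt{N\ln\ln N}$.

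The results are asymptotic, with $k$ and $\theta$ fixed, and they do not bound the sample size at which this behaviour sets in. Two extensions remain open. One is to distributions with structural zeros, where the maps of Lemma 3 may be linearly dependent and one near tie can force others. The other is to exact posterior expectations for variables with different numbers of values, where the bias terms no longer cancel and the homogeneity used in Proposition 7 is lost.

## References

[1] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467, 1968.

[2] C. K. Chow and T. J. Wagner. Consistency of an estimate of tree-dependent probability distributions. *IEEE Transactions on Information Theory*, 19:369–371, 1973.

[3] A. Dvoretzky and P. Erdős. Some problems on random walk in space. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pages 353–367, 1951.

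[4] H. Finkelstein. The law of the iterated logarithm for empirical distributions. *Annals of Mathematical Statistics*, 42:607–615, 1971.

[5] E. J. Hannan and B. G. Quinn. The determination of the order of an autoregression. *Journal of the Royal Statistical Society B*, 41:190–195, 1979.

[6] S. Kochen and C. Stone. A note on the Borel–Cantelli lemma. *Illinois Journal of Mathematics*, 8:248–251, 1964.

[7] G. Pólya. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Mathematische Annalen*, 84:149–160, 1921.

[8] V. Y. F. Tan, A. Anandkumar, L. Tong and A. S. Willsky. A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. *IEEE Transactions on Information Theory*, 57, 2011. arXiv:0905.0940.

[9] V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning high-dimensional Markov forest distributions: analysis of error rates. *Journal of Machine Learning Research*, 12, 2011. arXiv:1005.0766.

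[10] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society B*, 58:3–57, 1996.

[11] M. Zaffalon. Robust discovery of tree-dependency structures. In *Proceedings of the Second International Symposium on Imprecise Probabilities and Their Applications*, 2001.

[12] M. Zaffalon and M. Hutter. Robust inference of trees. *Annals of Mathematics and Artificial Intelligence*, 45:215–239, 2005.

[13] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
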